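# A SHORT PROOF OF WILD BOOTSTRAP VALIDITY UNDER NON-STATIONARY STOCHASTIC VOLATILITY

Claude

*Autonomous unpublished manuscript*

### Abstract

In this paper we give a short proof of the main theorem of Boswijk, Cavaliere, Georgiev and Rahbek (2021). The theorem states that the wild bootstrap reproduces, in the limit, the joint law of the partial sums of the innovations and of their squares, conditional on a non-stationary stochastic volatility path. We condition on the event that the approximation fails and the volatility is close to one given function. This preserves the martingale property and makes the limit variance non-random, so the classical martingale functional central limit theorem yields a contradiction. The same lemma covers the original sample, the bootstrap sample and the identification of the limit. We need no Skorokhod representation and no theorem on convergence to stochastic integrals. The argument also shows that the independence, measurability and Lindeberg conditions imposed in the original statement can be dropped.

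**Keywords:** Wild bootstrap; Stochastic volatility; Conditional invariance principle; Random limit measures.

**JEL Classification:** C12, C22.

## 1. Introduction

In this paper we revisit the asymptotic theory of the wild bootstrap for time series whose volatility stays random in the limit. Leading cases are the near-integrated volatility models of Hansen (1995) and the GARCH models with diffusion limits of Nelson (1990). Wild bootstrap unit root tests under non-stationary volatility were developed by Cavaliere and Taylor (2008, 2009). With a random limit volatility, the bootstrap distribution is itself random in the limit. Cavaliere and Georgiev (2020) show that such a bootstrap can still control size if it matches a suitable conditional distribution of the statistic.

Boswijk, Cavaliere, Georgiev and Rahbek (2021) [BCGR] establish this match in their Theorem 1, conditioning on the volatility path. The difficulty is that conditional laws need not converge when joint laws do; see Goggin (1994). BCGR use the version of Skorokhod's representation in Kallenberg (1997) to make the volatility converge almost surely. They factor each innovation into a function of the volatility path and a variable assumed independent of that path, and then prove a limit theorem for almost every sequence of paths. (We follow the account in their Remarks 4.1 and 4.4; the details are in an online appendix, which we have not consulted.)

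We keep their plan of reducing the problem to an unconditional limit theorem, but make the reduction by conditioning on events of positive probability. Since the events depend only on information available at time zero, martingales remain martingales, and nothing has to be factored or reconstructed on another space. The bootstrap is a second instance of the same argument, with the whole sample known at time zero. Apart from basic facts on weak convergence, the only limit theorem we quote is the martingale functional central limit theorem [FCLT] with a non-random limit variance.

Several ingredients have precedents. Testing convergence under conditioning on events underlies mixing and stable convergence (Rényi, 1958; Aldous and Eagleson, 1978), although our events vary with the sample size and may have vanishing probability. Eagleson (1975) obtains mixture limits for martingales by conditioning on initial information, and Sweeting (1989) studies conditional laws along convergent sequences of conditioning values. Comparing a conditional law with a moving approximation is the approach of Belyaev and Sjöstedt-de Luna (2000) and Kojevnikov (2026). For a related conditional invariance principle with stationary errors, see Cavaliere and Georgiev (2020, Section 2).

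### Structure of the paper

Section 2 presents the model and two elementary lemmas on sums of squares. Section 3 states the conditioning lemma and the theorem, and Section 4 sums up. The Appendix contains complete proofs.

### Notation

We write $\mathscr D$ and $\mathscr D_2$ for the Skorokhod spaces of càdlàg functions from $[0,1]$ to $\mathbb R$ and $\mathbb R^2$. The supremum norm is $\|\cdot\|$, and $\iota(u):=u$. On $\mathscr D$ we use the metric
$$d(x,y):=\inf_\lambda\max\{\|\lambda-\iota\|,\|x-y\circ\lambda\|\},$$
where $\lambda$ ranges over the increasing homeomorphisms of $[0,1]$. The set of bounded continuous real functions on a space $\mathcal S$ is $C_b(\mathcal S)$. Weak convergence and convergence in probability are written $\overset{w}{\to}$ and $\overset{p}{\to}$; see Billingsley (1999) for the standard facts used. The process $W$ is a standard Brownian motion on $[0,\infty)$. Given $a_1,\dots,a_n$, boldface denotes the step function $\boldsymbol a_n(u):=a_{\lfloor nu\rfloor+1}$ for $u<1$, with $\boldsymbol a_n(1):=a_n$.

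## 2. Set-up and preliminaries

### 2.1 Model and bootstrap scheme

The innovations are $\varepsilon_t=\sigma_tz_t$, $t=1,\dots,n$, and all variables may depend on $n$. Put $B_{z,n}(u):=n^{-1/2}\sum_{t=1}^{\lfloor nu\rfloor}z_t$. The first two assumptions are those of BCGR.

**Assumption 1.** With $\mathcal F_t$ generated by $z_1,\dots,z_t,\sigma_1,\dots,\sigma_{t+1}$, we have $E(z_t|\mathcal F_{t-1})=0$ and $E(z_t^2|\mathcal F_{t-1})=1$.

**Assumption 2.** $(\boldsymbol\sigma_n,B_{z,n})\overset{w}{\to}(\sigma,B_z)$ in $\mathscr D_2$, where $B_z$ is a standard Brownian motion and $\inf_u\sigma(u)>0$ a.s.

The data $D_n$ determine $\varepsilon_1,\dots,\varepsilon_n$. The multipliers $w_t^*$ are i.i.d. with mean zero and variance one, and are independent of the data and of $\{\sigma_t,z_t\}$. The processes of interest are
$$
(M_n,U_n)(u):=\Big(n^{-1/2}\sum_{t=1}^{\lfloor nu\rfloor}\varepsilon_t,\ n^{-1}\sum_{t=1}^{\lfloor nu\rfloor}\varepsilon_t^2\Big)
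$$
and their bootstrap versions $(M_n^*,U_n^*)$, in which $\varepsilon_tw_t^*$ replaces $\varepsilon_t$. The limit will be described through
$$
(M,V)(u):=\Big(\int_0^u\sigma(r)\,\mathsf dB_z(r),\ \int_0^u\sigma(r)^2\,\mathsf dr\Big).
$$

### 2.2 Standard asymptotics

We quote the following classical result (Ethier and Kurtz, 1986, Chapter 7, Theorem 1.4(a)).

**Martingale FCLT.** *For each $k$, let $\xi_{k1},\dots,\xi_{kn_k}$ be a martingale difference sequence [mds] under a probability measure $P_k$, where $n_k\to\infty$. Suppose that $E_k\max_t|\xi_{kt}|\to0$. Suppose also that $\sum_{t=1}^{\lfloor n_ku\rfloor}\xi_{kt}^2\to v(u)$ in $P_k$-probability for each $u\in[0,1]$, where $v$ is continuous and non-random. Then, under $P_k$,*
$$\sum_{t=1}^{\lfloor n_k\cdot\rfloor}\xi_{kt}\overset{w}{\to}W\circ v\quad\text{in }\mathscr D.$$

Two lemmas serve to verify the condition on sums of squares. The first concerns
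$$
Q_n(u):=n^{-1}\sum_{t=1}^{\lfloor nu\rfloor}z_t^2,\qquad Q_n^*(u):=n^{-1}\sum_{t=1}^{\lfloor nu\rfloor}(z_tw_t^*)^2 .
$$

**Lemma 1.** *Under Assumptions 1 and 2, $\|Q_n-\iota\|\overset{p}{\to}0$ and $\|Q_n^*-\iota\|\overset{p}{\to}0$, the latter under the joint law of the sample and the multipliers.*

The second lemma is deterministic. For $s\in\mathscr D$ and non-decreasing $q\in\mathscr D$ with $q(0)=0$, let
$$
J(s,q)(u):=\int_{(0,u]}s(r-)^2\,\mathsf dq(r),\qquad V_s(u):=J(s,\iota)(u)=\int_0^us(r)^2\,\mathsf dr .
$$
For $g\in C_b(\mathscr D_2)$, define
$$
\Gamma_g(s):=E\,g(W\circ V_s,V_s).
$$
This is the expectation of $g$ in the Gaussian model with non-random volatility $s$.

**Lemma 2.** *If $d(s_k,s)\to0$ and $\|q_k-\iota\|\to0$, then $\|J(s_k,q_k)-V_s\|\to0$. In particular, $\Gamma_g\in C_b(\mathscr D)$.*

**Remark 2.1.** Both lemmas are of a familiar type. See Jacod and Shiryaev (2003, Section VI.6) on convergence of quadratic variations, and Pruitt (1966) on weighted laws of large numbers. We prove the cases we need directly. $\square$

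## 3. Validity of the bootstrap

### 3.1 Conditioning on the volatility path

The next lemma is the core of the proof. It says that weights known at time zero can be treated as non-random.

**Lemma 3.** *For each $n$, let $\zeta_1,\dots,\zeta_n$ be an mds relative to a filtration $\{\mathcal H_{nt}\}_{t=0}^n$, and let $a_1,\dots,a_n$ be $\mathcal H_{n0}$-measurable. Put $Q_n^\zeta(u):=n^{-1}\sum_{t=1}^{\lfloor nu\rfloor}\zeta_t^2$ and*
$$
(X_n,Y_n)(u):=\Big(n^{-1/2}\sum_{t=1}^{\lfloor nu\rfloor}a_t\zeta_t,\ n^{-1}\sum_{t=1}^{\lfloor nu\rfloor}a_t^2\zeta_t^2\Big).
$$
*Suppose that $E\zeta_t^2=1$, that $\|Q_n^\zeta-\iota\|\overset{p}{\to}0$, and that $\{\boldsymbol a_n\}$ is tight in $\mathscr D$. Then, for every $g\in C_b(\mathscr D_2)$,*
$$
\Delta_n:=E\big(g(X_n,Y_n)\,|\,\mathcal H_{n0}\big)-\Gamma_g(\boldsymbol a_n)\overset{p}{\to}0 .
$$

### 3.2 Main result

Let $\mathcal G_{nt}$ be generated by $z_1,\dots,z_t$ and $\sigma_1,\dots,\sigma_n$. Conditioning on $\mathcal G_{n0}$ is then the same as conditioning on $\boldsymbol\sigma_n$. Our last assumption excludes leverage effects.

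**Assumption 3.** $E(z_t|\mathcal G_{n,t-1})=0$ for $1\le t\le n$.

**Remark 3.1.** This is one of the requirements in Assumption 3 of BCGR. With $\psi_{nt}^2:=E(z_t^2|\mathcal G_{n,t-1})$, they also require that $\psi_{nt}$ be $\mathcal G_{n0}$-measurable, that $\{z_t/\psi_{nt}\}_{t=1}^n$ be independent of $\mathcal G_{n0}$, and that a Lindeberg condition hold given $\mathcal G_{n0}$. We use none of these three, so the theorem below contains theirs. $\square$

**Theorem 1.** *Under Assumptions 1–3, $B_z$ is independent of $\sigma$, and for all $g,h\in C_b(\mathscr D_2)$,*
$$
\begin{pmatrix}E\big(g(M_n,U_n)\,|\,\boldsymbol\sigma_n\big)\\ E\big(h(M_n^*,U_n^*)\,|\,D_n\big)\end{pmatrix}
\overset{w}{\to}
\begin{pmatrix}E\big(g(M,V)\,|\,\sigma\big)\\ E\big(h(M,V)\,|\,\sigma\big)\end{pmatrix}. \tag{1}
$$

By definition, (1) is the joint weak convergence in distribution asserted in Theorem 1 of BCGR:
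$$
\big((M_n,U_n)|\boldsymbol\sigma_n,\ (M_n^*,U_n^*)|D_n\big)\overset{w}{\to}_w\big((M,V)|\sigma,\ (M,V)|\sigma\big).
$$

**Remark 3.2.** Let $\tau$ be a continuous functional such that the distribution function of $\tau(M,V)$ given $\sigma$ is a.s. continuous. BCGR deduce from (1), through Corollary 3.2 of Cavaliere and Georgiev (2020), that the bootstrap $p$-value of $\tau(M_n,U_n)$ is asymptotically uniform given $\boldsymbol\sigma_n$. That deduction uses the assumptions only through (1), so it applies here unchanged. $\square$

### 3.3 An example

Let $z_t$ be i.i.d. $N(0,1)$ and $\log\sigma_t^2=n^{-1/2}\sum_{i<t}\eta_i$, where $\eta_t=\operatorname{sgn}(|z_t|-c)$ and $c$ is the median of $|z_t|$. Volatility thus rises after large shocks and falls after small ones. Assumption 1 is immediate, Assumption 2 follows from Donsker's theorem, and Assumption 3 holds by symmetry. Hence Theorem 1 applies. The independence condition in Remark 3.1 fails, however: for $t<n$, the variable $z_t/\psi_{nt}$ is bounded given $\eta_t=-1$ and unbounded given $\eta_t=1$.

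If instead $\eta_t=z_t$, then Assumptions 1 and 2 still hold, but $\sigma=\exp(B_z/2)$ determines $B_z$. The law of $(M,V)$ given $\sigma$ is now a point mass. The bootstrap limit is not, by (A.4) below, so (1) fails. Assumption 3 therefore cannot simply be omitted.

## 4. Conclusions

The conditional invariance principle behind wild bootstrap validity follows from the classical martingale FCLT and a compactness argument. The sample law given the volatility and the bootstrap law given the data are both close to one continuous function of the volatility path, which makes their joint convergence immediate. Beyond Assumptions 1 and 2, it is enough that the standardized innovations remain martingale differences once that path is revealed.

## Appendix: Proofs

**Proof of Lemma 1:** Both processes are non-decreasing and $\iota$ is continuous, so it suffices to prove convergence at each fixed $u\in(0,1]$.

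Let $u_j:=ju/m$, and define
$$
H_m(x):=\sum_{j=1}^m\big(x(u_j)-x(u_{j-1})\big)^2,\qquad \omega_m(x):=\sup_{|r-r'|\le1/m}|x(r)-x(r')| .
$$
For $\lfloor nu_{j-1}\rfloor<t\le\lfloor nu_j\rfloor$, put $b_t:=B_{z,n}((t-1)/n)-B_{z,n}(u_{j-1})$. This variable is $\mathcal F_{t-1}$-measurable, and $|b_t|\le\omega_m(B_{z,n})$. Expanding the squares gives
$$
H_m(B_{z,n})-Q_n(u)=2n^{-1/2}\sum_{t=1}^{\lfloor nu\rfloor}b_tz_t .
$$
On the event $\{\omega_m(B_{z,n})<\delta\}$, the right side equals $2n^{-1/2}\sum_t b_t\mathbb I_{\{|b_t|<\delta\}}z_t$, whose second moment is at most $4\delta^2$ by Assumption 1. The functionals $H_m$ and $\omega_m$ are continuous at continuous paths, so Assumption 2 gives
$$
\limsup_nP\big(|Q_n(u)-u|\ge2\epsilon\big)\le P\big(|H_m(B_z)-u|\ge\epsilon\big)+P\big(\omega_m(B_z)\ge\delta\big)+4\delta^2/\epsilon^2 .
$$
The variable $H_m(B_z)$ has mean $u$ and variance $2u^2/m$. Letting $m\to\infty$ and then $\delta\to0$ proves the claim for $Q_n$.

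For $Q_n^*$, write $w_t^{*2}-1=y_t+y_t'$, where $y_t$ and $y_t'$ are the centred versions of $w_t^{*2}\mathbb I_{\{w_t^{*2}\le K\}}$ and $w_t^{*2}\mathbb I_{\{w_t^{*2}>K\}}$. Then $Ey_t^2\le K^2$, and $\rho_K:=E|y_t'|\to0$ as $K\to\infty$. Each jump $z_t^2/n$ of $Q_n$ is at most $2\|Q_n-\iota\|$. Therefore
$$
\begin{aligned}
E\big(|Q_n^*(u)-Q_n(u)|\ \big|\ z_1,\dots,z_n\big)&\le K\Big(n^{-2}\sum_{t=1}^nz_t^4\Big)^{1/2}+\rho_KQ_n(1)\\
&\le K\big(2\|Q_n-\iota\|\,Q_n(1)\big)^{1/2}+\rho_KQ_n(1)\overset{p}{\to}\rho_K .
\end{aligned}
$$
As $K$ is arbitrary, the left side is $o_p(1)$. The conditional Markov inequality and bounded convergence give $Q_n^*(u)-Q_n(u)\overset{p}{\to}0$. ∎

**Proof of Lemma 2:** For $0<x\le q_k(1)$, let $r_k(x):=\inf\{r:q_k(r)\ge x\}$ and $f_k(x):=s_k(r_k(x)-)^2$. Set $f_k(x):=0$ for larger $x$. Since $r_k(x)\le u$ if and only if $x\le q_k(u)$, a change of variables gives $J(s_k,q_k)(u)=\int_0^{q_k(u)}f_k(x)\,\mathsf dx$. Hence
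$$
\|J(s_k,q_k)-V_s\|\le\int_0^1|f_k(x)-s(x)^2|\,\mathsf dx+\|s_k\|^2\|q_k-\iota\| .
$$
From $q_k(r_k(x)-)\le x\le q_k(r_k(x))$ we get $|r_k(x)-x|\le\|q_k-\iota\|$. Together with $d(s_k,s)\to0$, this gives $f_k(x)\to s(x)^2$ at every continuity point $x\in(0,1)$ of $s$, and thus almost everywhere. Since $\|s_k\|\le\|s\|+d(s_k,s)$, bounded convergence proves the first claim.

Taking $q_k=\iota$ gives $V_{s_k}\to V_s$ uniformly, so $W\circ V_{s_k}\to W\circ V_s$ uniformly a.s. By bounded convergence, $\Gamma_g(s_k)\to\Gamma_g(s)$. ∎

**Proof of Lemma 3:** Let $R_n:=\|Q_n^\zeta-\iota\|^{1/2}$. Then $R_n\overset{p}{\to}0$ and $ER_n^2\le EQ_n^\zeta(1)+1=2$. The jumps of $Q_n^\zeta$ are at most $2R_n^2$. Consequently,
$$
ER_n\to0,\qquad n^{-1/2}\max_t|\zeta_t|\le\sqrt2\,R_n . \tag{A.1}
$$

Fix $\epsilon>0$. We claim that for every $s\in\mathscr D$ there is a $\delta>0$ such that
$$
P\big(\Delta_n>\epsilon,\ d(\boldsymbol a_n,s)<\delta\big)\to0 . \tag{A.2}
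$$
The lemma follows from this claim. Indeed, any compact set is covered by finitely many of these balls, so tightness gives $P(\Delta_n>\epsilon)\to0$. Replacing $g$ by $-g$ gives $P(\Delta_n<-\epsilon)\to0$.

Suppose that the claim fails at some $s$. Because $ER_n\to0$, we can choose $n_1<n_2<\cdots$ such that the events
$$
A_k:=\{\Delta_{n_k}>\epsilon,\ d(\boldsymbol a_{n_k},s)<1/k\}\in\mathcal H_{n_k0}
$$
satisfy $P(A_k)>k\,ER_{n_k}$. Let $P_k:=P(\cdot\,|A_k)$, and write $n$ for $n_k$ from now on. Then $E_kR_n\le ER_n/P(A_k)<1/k$. Moreover, $P_k$-a.s., we have $d(\boldsymbol a_n,s)<1/k$ and $\max_t|a_t|\le\|s\|+1$. We verify the conditions of the martingale FCLT under $P_k$.

1. The variables $n^{-1/2}a_t\zeta_t$ form an mds. Indeed, for $C\in\mathcal H_{n,t-1}$, the variable $a_t\mathbb I_{A_k\cap C}$ is bounded and $\mathcal H_{n,t-1}$-measurable, so
$$E_k(\mathbb I_Ca_t\zeta_t)=E(a_t\mathbb I_{A_k\cap C}\,\zeta_t)/P(A_k)=0 .$$

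2. By (A.1), $E_k\max_t|n^{-1/2}a_t\zeta_t|\le\sqrt2\,(\|s\|+1)/k\to0$.

3. The left limit of $\boldsymbol a_n$ at $t/n$ is $a_t$, so $Y_n=J(\boldsymbol a_n,Q_n^\zeta)$. Both $d(\boldsymbol a_n,s)$ and $\|Q_n^\zeta-\iota\|=R_n^2$ tend to zero in $P_k$-probability. By Lemma 2, so does $\|Y_n-V_s\|$.

The function $V_s$ is continuous and non-random. The FCLT and Slutsky's lemma therefore give $(X_n,Y_n)\overset{w}{\to}(W\circ V_s,V_s)$ in $\mathscr D_2$ under $P_k$. Using $A_k\in\mathcal H_{n0}$ and the continuity of $\Gamma_g$, we obtain
$$
E_k\Delta_n=E_k\,g(X_n,Y_n)-E_k\Gamma_g(\boldsymbol a_n)\to\Gamma_g(s)-\Gamma_g(s)=0 .
$$
This is impossible, since $\Delta_n>\epsilon$ on $A_k$. Hence (A.2) holds. ∎

**Proof of Theorem 1:** The sequence $\{\boldsymbol\sigma_n\}$ converges weakly in the Polish space $\mathscr D$, so it is tight. We apply Lemma 3 three times. In each case Lemma 1 supplies the condition on $Q_n^\zeta$.

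*The original sample.* Take $\zeta_t=z_t$, $a_t=\sigma_t$ and $\mathcal H_{nt}=\mathcal G_{nt}$. The mds property is Assumption 3, so
$$
E\big(g(M_n,U_n)\,|\,\boldsymbol\sigma_n\big)=\Gamma_g(\boldsymbol\sigma_n)+o_p(1). \tag{A.3}
$$

*The bootstrap sample.* Take $\zeta_t=z_tw_t^*$ and $a_t=\sigma_t$, and let $\mathcal H_{nt}$ be generated by $\mathcal G_{nn}$ and $w_1^*,\dots,w_t^*$. By independence of the multipliers, $\zeta_t$ is an mds with $E\zeta_t^2=1$. The conditional expectations of $h(M_n^*,U_n^*)$ given $\mathcal G_{nn}$ and given $D_n$ coincide, because each is computed by fixing $\varepsilon_1,\dots,\varepsilon_n$ and integrating out the multipliers. Thus, without using Assumption 3,
$$
E\big(h(M_n^*,U_n^*)\,|\,D_n\big)=\Gamma_h(\boldsymbol\sigma_n)+o_p(1). \tag{A.4}
$$

*The limit.* Take $\zeta_t=z_t$, $a_t=1$ and $\mathcal H_{nt}=\mathcal G_{nt}$. This gives $E(f(B_{z,n})|\boldsymbol\sigma_n)\overset{p}{\to}Ef(B_z)$ for every $f\in C_b(\mathscr D)$. For $\varphi\in C_b(\mathscr D)$, Assumption 2 and bounded convergence then yield
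$$
E\big[\varphi(\sigma)f(B_z)\big]=\lim_nE\big[\varphi(\boldsymbol\sigma_n)\,E(f(B_{z,n})|\boldsymbol\sigma_n)\big]=E\varphi(\sigma)\,Ef(B_z).
$$
Hence $\sigma$ and $B_z$ are independent. Given $\sigma=s$, the process $M$ is therefore the Wiener integral $\int_0^\cdot s\,\mathsf dB_z$, which has the law of $W\circ V_s$, while $V=V_s$. It follows that
$$
E\big(g(M,V)\,|\,\sigma\big)=\Gamma_g(\sigma),\qquad E\big(h(M,V)\,|\,\sigma\big)=\Gamma_h(\sigma)\quad\text{a.s.} \tag{A.5}
$$

By Lemma 2 and the continuous mapping theorem, $(\Gamma_g(\boldsymbol\sigma_n),\Gamma_h(\boldsymbol\sigma_n))\overset{w}{\to}(\Gamma_g(\sigma),\Gamma_h(\sigma))$. Combining this with (A.3)–(A.5) proves (1). ∎
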